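# Fair Scheduling over Multiple Channels: The Optimal Worst-Case Delay Relative to Processor Sharing

Claude

*Autonomous unpublished manuscript*

## Abstract

Fair schedulers for a shared medium are judged by how closely they follow Generalized Processor Sharing (GPS). On one channel, every packet can be delivered within one packet time of its GPS completion, whatever the agents and their weights. We show that this guarantee is impossible on two or more channels, and we determine what replaces it. Consider $N$ agents and $K\ge2$ identical channels, where an agent uses one channel at a time and packets of variable, bounded length cannot be interrupted. In the worst case over weights and arrivals, the least delay relative to GPS that an online scheduler can guarantee is

$$\frac{\ln N}{\ln\frac{K}{K-1}}\;\pm\;O\big(K\log(K\log N)\big)$$

maximum packet times. For two channels this is $(1+o(1))\log_2N$. The upper bound is attained by a new scheduler that knows all weights and past arrivals. The lower bound holds even for centralized schedulers, and it uses exponentially spread weights. We also prove that, for weights within one percent of each other and $K^2$ agents, every online scheduler can be forced to fall $\Omega(\log K)$ packets behind GPS.

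## 1 Introduction

Agents that share a communication medium must take turns, and those with more important information should get more turns. Weighted fair queueing expresses this through an ideal fluid system, GPS, which serves all backlogged agents at once in proportion to their weights. The theorem of Parekh and Gallager (1993) makes this ideal usable. On a single channel, a packet scheduler can stay within one packet of GPS, both in service and in time. Raeis and Golestani (2021) carried deterministic fairness guarantees over to agents that contend for one channel without a coordinator.

Many media admit several transmissions at once. In the multi-agent learning system of Kim et al. (2019), which is one motivation for that work, $K$ agents may broadcast in each step. An agent with one radio can still use only one channel at a time. It is natural to expect the single-channel theory to extend with constants that depend on $K$.

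We show that it does not. Put

$$q=1-\frac1K,\qquad \Lambda=\frac{\ln N}{\ln(1/q)},$$

so that $(K-1)\ln N\le\Lambda\le K\ln N$. For $K\ge2$ and non-preemptive packets of length at most one, we prove three results.

- There is an online scheduler whose delay and service lag relative to GPS are at most $\Lambda+5K\ln K+9K$, for all weights and arrivals (Theorem 1).
- No online scheduler guarantees delay below $\Lambda-O(K\log(K\log N))$ for all weights. The same lower bound applies to the service lag of any scheduler that has a weight-independent delay bound, however large (Theorem 2 and Corollary 2).
- With nearly equal weights and at most $K^2$ agents, a lag of $\Omega(\log K)$ is unavoidable, even if no delay bound is required (Theorem 3).

The first two results agree in their leading term whenever $\log N/\log K\to\infty$. The lower bounds allow free coordination, so they also constrain every distributed protocol. For the upper bound we do not account for the cost of signalling.

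### 1.1 A Brief Background on Packet-by-Packet GPS

On one channel, the order in which GPS completes the packets already present does not depend on future arrivals. A scheduler can therefore send packets in that order. Work that it performs ahead of GPS is always needed before the work that it passed over.

On several channels, an agent whose proportional share exceeds one channel is held at rate one, and lighter agents may overtake it. Whether they do depends on future arrivals. A packet sent early may then turn out not to be needed for a long time. Our main lower bound makes such small losses accumulate. Our scheduler chooses its early transmissions so that they cannot.

### 1.2 Related Work

Single-channel guarantees were developed by Parekh and Gallager (1993), Golestani (1994), and Bennett and Zhang (1996). We use the eligibility rule of the last paper. Blanquer and Özden (2001) obtain bounds independent of $N$ for several links, in a model where one flow may use many links at once. The fluid reference with one server per flow is due to Chandra et al. (2000). To our knowledge, the best delay achievable relative to it had not been determined.

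When rates are fixed, Pfair scheduling keeps every lag below one quantum (Baruah et al. 1996), and tasks may join and leave under suitable conditions (Srinivasan and Anderson 2005). Devi and Anderson (2008) and Valente (2016) bound the tardiness of global earliest-deadline-first scheduling. In these settings a deadline is known when the job is released, whereas our deadlines depend on future traffic. The outer induction in our proof of Theorem 1 follows the busy-interval method of Devi and Anderson.

In the multi-processor cup game, an adversary chooses arbitrary rates, and the greedy rule has backlog $O(\log N)$ (Kuszmaul 2020). That result bounds the amount of unserved work but not its waiting time. Its lower bounds rely on changing individual rates at will, which fixed weights do not allow. From those constructions we borrow the idea of anchors, which are agents kept at rate one so that they can never recover lost service.

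## 2 System Model and Problem Formulation

There are $K\ge2$ channels of unit rate and $N\ge2$ agents. Agent $k$ has a fixed weight $\phi_k>0$ and a first-in first-out queue. Packet lengths lie in $(0,1]$, so time is measured in maximum packet times. Arrivals are arbitrary, with finitely many in any bounded interval. A packet occupies one channel without interruption, and an agent sends one packet at a time. Let $W_k(t)$ be the amount that agent $k$ has sent by time $t$.

The *reference* is the GPS system fed with the same arrivals. It serves each agent that is backlogged in the reference at rate

$$r_k(t)=\min\{1,\lambda(t)\phi_k\}.$$

If more than $K$ agents are backlogged, $\lambda(t)$ makes the rates sum to $K$. Otherwise $\lambda(t)=1/\min_k\phi_k$, and every backlogged agent has rate one. An agent with rate one is *saturated*. Let $F_k(t)$ be the reference service of agent $k$ by time $t$, and let $f_p$ be the time at which the reference completes packet $p$.

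**Definition 1.** The *lag* of agent $k$ is $x_k(t)=F_k(t)-W_k(t)$. A scheduler has *lag at most $X$* if $x_k(t)\le X$ for all agents, times and arrivals. It has *delay at most $D$* if it always finishes every packet $p$ by $f_p+D$.

An *online* scheduler knows the weights and all arrivals so far, including their lengths. If it is randomized, its guarantees must hold for every outcome of its coins. Our goal is to determine $D^*(K,N)$, the infimum of the delays that are achievable online for every choice of weights.

We use two elementary facts throughout.

**(F1)** If an agent is saturated, so is every backlogged agent of at least its weight. Hence, among the agents backlogged in the reference throughout an interval, at most $K$ are ever saturated in it. To see this, consider a moment at which the lightest of those that are ever saturated is saturated.

**(F2)** Let $D\ge1$. If every packet with $f_p\le t$ is finished by $f_p+D$, then $x_k(t)\le D$ for all $k$. Indeed, let $p$ be the first packet of $k$ not finished by $t$. If there is none, or if $f_p>t$, then $x_k(t)\le1$. Otherwise at most $f_p+D-t$ of $p$ is unsent, and the reference has served at most $t-f_p$ beyond $p$.

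## 3 Guarded Fair Queueing (GFQ)

An agent is *waiting* if it is not transmitting and the reference has begun its first unsent packet. We then call that packet waiting too. Its *remainder* $\rho_p$ is the part that the reference has not yet served, and $\phi_p$ is its agent's weight.

Waiting packets with $\rho_p=0$ form class I. The others form class II. The lag of a class II agent is the part of its packet already served by the reference, so it is at most one. A class II packet is *mature* if this lag is at least $K\rho_p$. The *cover* that a set $\mathcal J$ of packets gives to $p$ is

$$\sum_{j\in\mathcal J}\min\{1,\rho_j/\rho_p\}.$$

Whenever a channel is free and a packet is waiting, GFQ takes one of the following steps. Channels that are free at the same instant are filled one after another.

**If class I is nonempty,** send its packet with the smallest $f_p$.

**Otherwise,** scan class II in nondecreasing order of $\rho_p/\phi_p$. Stop as soon as some scanned packet $p$ meets one of these conditions, and send $p$:

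1. $\rho_p\le1/N$.
2. The packets scanned after $p$ give it cover at least $2K-1$.
3. The mature packets scanned after $p$ give it cover at least $K-1$.

If the scan exhausts class II without stopping, send any waiting packet.

## 4 Fairness Analysis of GFQ

**Theorem 1.** *For all weights and arrivals, GFQ has delay and lag at most*

$$D=\Lambda+5K\ln K+9K.$$

The proof uses two lemmas. The first bounds the lag held by scanned packets. The second describes what happens if an unscanned packet overtakes the selected one.

**Lemma 1.** *In any scan, the lags of the scanned agents sum to at most $C=\Lambda+5K\ln K+5K$.*

*Proof.* Consider a sequence in $(0,1]$ in which every term receives cover less than $c$ from the later terms. We claim that its $i$th largest term is at most

$$(c+1)\Big(\frac c{c+1}\Big)^{i-1}.\tag{1}$$

If a term $a$ immediately precedes a larger term $b$, exchange them. The new cover of $b$ is at most the old cover of $a$, the cover of $a$ decreases, and no other cover changes. So we may assume that the sequence is nonincreasing. Its tail sums $R_i$ then satisfy $R_{i+1}<c(R_i-R_{i+1})$ and $R_1<c+1$, which gives (1).

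Set aside the last scanned packet, whose lag is at most one. No stopping condition held before it was scanned. Apply (1) to the remaining mature packets with $c=K-1$. Their remainders exceed $1/N$, so their number $i$ satisfies $Kq^{i-1}>1/N$. Hence $i\le1+\Lambda+K\ln K$, and each has lag at most one.

Now apply (1) to all the remaining packets with $c=2K-1$. An immature packet has lag at most $\min\{1,K\rho_p\}$. These lags therefore sum to at most

$$\sum_{i\ge1}\min\Big\{1,\;2K^2\Big(1-\frac1{2K}\Big)^{i-1}\Big\}\le 2K\ln(2K^2)+1+2K.$$

The three contributions total at most $\Lambda+5K\ln K+(2+2\ln2)K+3\le C$. ∎

**Lemma 2.** *Suppose a scan at time $\tau$ selects $p$, and the reference completes some unscanned waiting packet by time $d$. Write $z_j$ for the remainder of packet $j$ at time $d$, and suppose $z_p>0$. Then the agent of $p$ is saturated at some time in $(\tau,d)$.*

*If moreover $z_p>1/N$, there is a scanned mature packet $j$ with $\phi_j<\phi_p$ and $z_j>z_p$ whose agent is saturated at some time in $(\tau,d)$.*

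We call such a packet $j$ a *guard* of $p$.

*Proof.* All remainders $\rho$ refer to time $\tau$. Let $p'$ be the unscanned packet. For every scanned $j$,

$$\int_\tau^d\lambda\ge\frac{\rho_{p'}}{\phi_{p'}}\ge\frac{\rho_j}{\phi_j}.$$

So a scanned packet with $z_j>0$ must have been saturated at some time in $(\tau,d)$. This proves the first assertion. By (F1), there are at most $K$ such packets, including $p$.

Let $I\subseteq(\tau,d)$ be the set of times at which the agent of $p$ is saturated, and let $T$ be its length. Let $u\rho_p$ be the reference service of $p$ in $(\tau,d)\setminus I$. Then

$$(1-u)\rho_p=T+z_p>0.$$

A packet $j$ later in the scan order has $\phi_j/\rho_j\le\phi_p/\rho_p$, so it receives at most $u\rho_j$ outside $I$. Its reference service $g_j$ during $I$ thus satisfies

$$g_j\ge(1-u)\rho_j-z_j\ge\min\{1,\rho_j/\rho_p\}\,(T+z_p)-z_j.\tag{2}$$

In particular $g_{p'}>0$. Since $p$ has rate one during $I$, the packets scanned after $p$ satisfy

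$$\sum_jg_j<(K-1)T.\tag{3}$$

Assume $z_p>1/N$, so condition 1 did not hold. If condition 2 held, the packets scanned after $p$ with $z_j=0$ would give cover at least $K$. Then (2) would contradict (3). So condition 3 held.

Among the mature packets scanned after $p$, let $b$ be the number with $z_j>0$ and $\phi_j\ge\phi_p$. Each of these has $g_j=T$. The other mature packets give cover at least $K-1-b$. Let $\mathcal U$ be the set of those others with $z_j>0$. They are lighter than $p$, and $|\mathcal U|\le K-1-b$. By (2) and (3),

$$bT+(K-1-b)(T+z_p)-\sum_{j\in\mathcal U}z_j<(K-1)T.$$

Hence $\sum_{j\in\mathcal U}z_j>|\mathcal U|\,z_p$, and some member of $\mathcal U$ is a guard. ∎

*Proof of Theorem 1.* By (F2), it suffices to bound the delay. Suppose some packet misses its bound. Choose one, $p_0$, with the smallest reference completion time $d$, and let $L$ be its length. Its predecessor, if any, is completed in the reference by $d-L$, and so it is sent by

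$$t=d+D-L.$$

Therefore $p_0$ is waiting at time $t$. Call a packet *due* if $f_p\le d$. For other packets, $z_p$ again denotes the remainder at time $d$.

*The busy interval.* Some due packet is waiting at every time in $[d,t]$. Otherwise, at some such time, all agents with unfinished due packets would be transmitting. Due packets have top priority from time $d$ on, so each of these agents would regain a channel whenever it needed one for a due packet. Then $p_0$ could not be waiting at $t$. It follows that during $[d,t]$ all channels are busy and only due packets start.

Call a scan a *reset* if none of its unscanned waiting packets is due. Let $t_0$ be the last time up to $t$ at which a reset occurs or an idle period of a channel ends. All channels count as idle before time zero. Then $t_0\le d$, and all channels are busy in $(t_0,t)$.

If a reset occurs at $t_0$, the *snapshot* is the state seen by the last such reset. Otherwise it is the state just before $t_0$, in which no packet is waiting. In either case at most $K-1$ agents hold channels in the snapshot.

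Call a packet *premature* if it is not due and it is started before $t$ by a step following the snapshot, other than that reset. It starts before $d$, in a scan that is not a reset, so Lemma 2 applies to it.

Take a premature packet $p$ with $z_p>1/N$ and pass to its guard. If the guard is started before $t$, it is itself premature with remainder above $1/N$, and we continue. The weights decrease, so we reach a guard that is not started before $t$. We call this guard *terminal* and assign $p$ to it.

Let $\mathcal S$ consist of the agents that transmit in $(t_0,t)$ and the owners of terminal guards. Put $e_k=W_k(t)-F_k(d)$. Sum the identity

$$W_k(t)-W_k(t_0)=x_k(t_0)+\big(F_k(d)-F_k(t_0)\big)+e_k$$

over $\mathcal S$. The left sides total $K(t-t_0)$, and the reference has total rate at most $K$. Thus

$$K(t-d)\le\sum_{k\in\mathcal S}x_k(t_0)+\sum_{k\in\mathcal S}e_k.\tag{4}$$

*The first sum.* We divide the agents according to their state in the snapshot.

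- Those holding channels contribute at most $(K-1)D$. This follows from the choice of $d$, from (F2), and from continuity of the lags.
- Those scanned in the reset contribute at most $C$, by Lemma 1.
- Any other waiting agent has lag at most one, and its waiting packet is not due. If the agent is in $\mathcal S$, that packet is premature or a terminal guard. The agent is then backlogged in the reference throughout $(t_0,d)$ and saturated at some time in it. By (F1), there are at most $K$ such agents.
- All remaining agents have $x_k(t_0)\le0$.

So the first sum is at most $(K-1)D+C+K$.

*The second sum.* An agent of $\mathcal S$ has $e_k>0$ only if it transmits in $(t_0,t)$ a packet $p$ that is not due. This packet is in service in the reference at time $d$, so it is unique, and $e_k\le z_p\le1$. Packets that hold channels in the snapshot or are selected by the reset contribute at most $K$. Premature packets with $z_p\le1/N$ contribute at most $1$.

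Every other such packet is assigned to a terminal guard. Fix a terminal guard $j$. Each packet assigned to it is heavier than $j$ and has remainder less than $z_j$. Each was also started before some moment, prior to $d$, at which the agent of $j$ is saturated. At the latest of these moments, all of them are in service in the reference and are saturated. So there are at most $K$ of them, and they contribute at most $Kz_j$.

On the other hand, $j$ was mature, so the reference has served at least $Kz_j$ of it by time $d$. None of it has been sent by $t$. Its owner therefore has $e_k\le-Kz_j$, which cancels that contribution. So the second sum is at most $K+1$.

Since $t-d\ge D-1$, inequality (4) gives $D\le C+3K+1$. But $D=C+4K$ and $K\ge2$, a contradiction. ∎

The theorem also gives guarantees on service disparity and throughput. Write $w_k(t_1,t_2)=(W_k(t_2)-W_k(t_1))/\phi_k$.

**Corollary 1.** *Under GFQ, any agents $k,j$ that are backlogged and unsaturated in the reference throughout $(t_1,t_2)$ satisfy*

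$$|w_k(t_1,t_2)-w_j(t_1,t_2)|\le(D+1)\Big(\frac1{\phi_k}+\frac1{\phi_j}\Big).$$

*The total service of GFQ is never more than $(K-1)D$ below that of the reference.*

*Proof.* GFQ starts only packets that the reference has begun, so $-1\le x_k\le D$. The two agents receive equal normalized service in the reference, which gives the first claim. While a channel is idle, at most $K-1$ agents have positive lag. While none is idle, the total lag cannot increase. ∎

## 5 Optimality of GFQ

**Theorem 2.** *Let $X\ge1$ be an integer, and let $N\ge4K^2(X+K)^2q^{-X}$. For every finite $D\ge0$, there are weights for which no online scheduler has both lag at most $X$ and delay at most $D$.*

The adversary plays in rounds. In each round, the scheduler must either leave a channel idle or send a packet that the reference will not complete during the game.

*Proof.* Put

$$n=X+K,\qquad \rho_j=q^j\quad(1\le j\le n),\qquad M=\lfloor4K^2Xq^{-X}\rfloor+1.$$

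We use $K$ *carriers*, together with $n$ fresh agents in each of $M$ rounds. This needs $K+nM\le N$ agents. Their weights are distinct powers of a large number $B\ge4$. The carriers are heaviest, later rounds are heavier than earlier ones, and within a round the weights decrease from agent $1$ to agent $n$. Suppose a scheduler meets both bounds.

A round has four steps. The evolution of the reference during a step is determined when the step begins. So the adversary can choose the carriers' packet lengths to keep each carrier backlogged in the reference for exactly the stated periods.

1. Keep $K-1$ carriers backlogged. Release a unit packet at agent $n$. For $j=n,\dots,2$, when packet $j$ has remainder $\rho_j$, release a unit packet at agent $j-1$. End the step when packet $1$ has remainder $\rho_1$. If the scheduler started one of these packets before that moment, *mark* one such packet $i$. Otherwise put $i=n+1$.
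2. Keep $K-1$ carriers backlogged until the reference completes packets $1,\dots,i-1$.
3. If $i<n$, run until the reference completes packets $i+1,\dots,n$. While $l$ of them are incomplete, keep exactly $\max\{0,K-1-l\}$ carriers backlogged.
4. Keep all $K$ carriers backlogged for time $D+1$.

By the end of step 4, the scheduler has sent all $n$ packets of the round.

*The reference is nearly a priority system.* At least $K$ agents are always backlogged, so the reference always has total rate $K$. If more than $K$ are backlogged, the $K$th heaviest is unsaturated. The lighter ones then receive total rate at most $\sum_{l\ge1}B^{-l}\le2/B$. In steps 1–3, some packet of the round is among the $K$ heaviest and has rate at least $1/2$. So a round lasts at most $2n+D+1$.

Over the whole game, the service given outside the $K$ heaviest backlogged agents is therefore at most

$$\eta=\frac{2M(2n+D+1)}{B}.$$

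The same quantity bounds the total shortfall of those $K$ agents from rate one. Choose $B$ so that $3\eta\le\rho_n/(K(K-1))$.

*A round without a mark wastes channel time.* Step 1 lasts at least $\sum_j(1-\rho_j)\ge n-(K-1)=X+1$. During it, only carriers transmit. The carrier that is not backlogged in the reference has at most $X$ unsent work. So the channels are idle for total time at least one.

*A marked packet is never completed by the reference.* Before step 3, packet $i$ has remainder at least $\rho_i-\eta$. Suppose $i<n$, and let $j$ be the last packet completed in step 3. Until $j$ is among the $K$ heaviest, at least $K-1$ of those places belong to packets strictly between $i$ and $j$. From then on it keeps its place. So step 3 lasts at most

$$\frac1{K-1}\sum_{i<l<j}\rho_l+\rho_j+2\eta=\rho_i-\frac{\rho_j}{K-1}+2\eta,$$

where we used $\sum_{i<l<j}\rho_l=(K-1)\rho_i-K\rho_j$. After step 3, packet $i$ is never again among the $K$ heaviest. Its remainder at the end of the game is thus at least

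$$\frac{\rho_n}{K-1}-3\eta\ge\frac{\rho_n}K.$$

The same bound holds if $i=n$.

*Counting the losses.* Since the reference always has total rate $K$, the sum of all lags equals the total idle time of the channels. At the end, the owner of a marked packet has lag equal to minus its remainder. The other non-carriers have lag zero. Hence the carriers' total lag is the idle time plus the remainders of the marked packets. Every round contributes at least $\rho_n/K$, and $q^K\ge1/4$. The carriers' total lag is therefore at least

$$\frac{M\rho_n}K\ge\frac{Mq^X}{4K}>KX,$$

a contradiction. ∎

**Corollary 2.** *For all $K,N\ge2$,*

$$\Lambda-2K\ln\big(2K^2\ln(eN)\big)-1\;\le\;D^*(K,N)\;\le\;\Lambda+5K\ln K+9K.$$

*The left side also bounds from below the worst-case lag of every online scheduler whose delay is bounded by a function of $K$ and $N$ alone.*

*Proof.* The upper bound is Theorem 1. Suppose a scheduler has, for all weights, a common finite delay bound and lag at most an integer $X\ge1$. Theorem 2 gives $N<4K^2(X+K)^2q^{-X}$. Since $\ln(1/q)\ge1/K$,

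$$\Lambda<X+2K\ln\big(2K(X+K)\big).$$

Either $X>\Lambda$, or $X+K\le K\ln(eN)$. In both cases $X>\Lambda-2K\ln(2K^2\ln(eN))$. Rounding a lag bound up to a positive integer costs at most one. By (F2), a delay bound $D$ gives the lag bound $X=\lfloor D\rfloor+1$. ∎

## 6 Nearly Equal Weights

The weights in Theorem 2 are exponentially spread. We now show that a constant guarantee is impossible even when they are nearly equal. We have not optimized the constants.

**Theorem 3.** *Let $h\ge1$ be an integer and $K\ge2^{7h+5}$. There is a set of at most $K^2$ agents with weights in $[0.99,1]$ on which every online scheduler can be forced to have lag at least $h/250$.*

*Proof.* We may assume that no lag ever exceeds $h$. In this proof, "backlogged" refers to the reference. The adversary keeps an agent backlogged by giving it a unit packet whenever its reference queue empties. It *drops* the agent by giving it no more. An agent is *silent* when it is not transmitting. The lag of a saturated agent increases by exactly the time for which it is silent.

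Put $\delta_i=2^{5i-6h-6}$. For $0\le i\le h$ and each power of two $m$ with $2^{6h+5+i}\le m\le K$, we construct a procedure $P_i(m,\psi)$ with these properties:

- It starts with exactly $K-m$ backlogged agents, the *anchors*, all of weight at least $\psi$. It keeps them saturated.
- It introduces only agents with weights in $[(1-\delta_i/16)\psi,\psi]$, and it ends with exactly $m$ of them backlogged.
- Its *yield* is at least $im/125$. The yield is the final total lag of these $m$ agents plus the increase in the anchors' total lag.

Procedure $P_0$ introduces $m$ agents of weight $\psi$. To construct $P_{i+1}(m,\psi)$, write $\delta=\delta_i$ and $\psi'=(1-\delta)\psi$. Note that $\delta m$ is a positive integer and $\delta(h+2)\le0.001$.

*Preparation.* Run $P_i(m,\psi')$, and let $G$ be the resulting set of $m$ agents. All $K$ backlogged agents now have rate one. Using at most one shorter packet per agent, align the reference packet boundaries of $G$. Continue with unit packets for time $h$, so that the scheduler has also reached the alignment point. Call the present time zero. Let $a$ be the mean lag of $G$, and let $\Gamma_0\ge0$ be the increase in the anchors' total lag so far. Then $\Gamma_0+ma\ge im/125$.

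*Contention.* Add $\delta m$ extra agents of weight $\psi'$. The non-anchors share total rate $m$, with mean rate $r=1/(1+\delta)$. Each of their rates $r_k$ is below one and within $\delta/16$ of $r$. The anchors remain saturated because $\lambda\psi\ge r/(1-\delta)>1$.

For $k\in G$ put $y_k(t)=x_k(t)-a$, and let $A(t)=\sum_G|y_k(t)|$. Let $\Gamma(t)$ be the anchors' total silent time since time zero. We claim that

$$A(t)+\Gamma(t)\ge0.04\,m\quad\text{for some }t\le\tau=1+1/\delta.\tag{5}$$

Suppose not. Call $t$ *critical* if $rt-a$ is at distance more than $1/4$ from the integers. Since $r\tau$ is an integer, half of $[0,\tau]$ is critical. At least $\delta m$ backlogged agents are silent at any time, so silent time at critical times totals at least $m/2$. The anchors account for less than $0.04m$. Since $(1-r_k)\tau\le9/8$, each extra agent accounts for at most $9/8+h$. So $G$ accounts for more than $0.45m$.

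A silent member of $G$ is at a packet boundary, so $x_k(t)\equiv r_kt\pmod1$. Also $|r_kt-rt|\le1/8$. At a critical time it therefore has $|y_k|>1/8$. Call an agent with this property *far*. At most $8A(t)$ members are far at time $t$.

Let $g(y)=\operatorname{sign}(y)\max\{|y|-1/8,0\}$. Almost everywhere,

$$\frac{d}{dt}g(y_k)=\mathbf 1[k\text{ far}]\,\big(\mathbf 1[k\text{ silent}]-(1-r_k)\big).$$

Integrating, the total time for which members of $G$ are both far and silent is at most

$$A(0)+A(\tau)+\tfrac98\cdot8\max_tA(t)\le0.44\,m.$$

This contradiction proves (5).

*Selection.* Stop at the first time at which (5) holds. The total lag of the backlogged agents has not decreased since time zero. Hence $\sigma=\sum_Gy_k\ge-\Gamma-0.001m$.

Let $H$ be the sum of the largest $m/2$ values $y_k$. If at least half of the values are positive, then $H$ is at least half of the positive mass, so $H\ge(A+\sigma)/4$. Otherwise the other half holds at least half of the negative mass, so $H\ge(A+3\sigma)/4$. In both cases

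$$\Gamma+H\ge\frac{A+\Gamma-0.003m}{4}\ge0.009\,m.$$

Keep the corresponding $m/2$ agents, and drop the other non-anchors. The dropped agents leave the reference within two time units. The remaining rates only increase meanwhile, so the kept agents lose total lag at most $2\delta m\le0.001m$. The kept agents' lag plus the anchors' increase is now at least

$$\Gamma_0+\frac{ma}2+\frac m{125}\ge\frac{im}{250}+\frac m{125}.$$

Finally, run $P_i\big(m/2,(1-\delta/16)\psi'\big)$ with the kept agents added to the anchors. This adds at least $im/250$, for a yield of at least $(i+1)m/125$. All weights used are at least $(1-\delta)(1-\delta/16)^2\psi\ge(1-\delta_{i+1}/16)\psi$. This completes the construction.

Let $m$ be the largest power of two not exceeding $K$. Run $P_h(m,1)$ with $K-m$ fresh anchors of weight one. At the end, $K$ agents have total lag at least $hm/125\ge hK/250$. The weights introduced do not depend on the scheduler, and at most $2^{h+1}K\le K^2$ agents are used. ∎

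## 7 Conclusion

When each agent uses one channel at a time, the constant-delay emulation of GPS ends at one channel. For every fixed $K\ge2$ and unrestricted weights, the optimal online delay is $(1+o(1))\ln N/\ln\frac K{K-1}$, and GFQ attains it. Nearly equal weights still force a lag that grows with $K$. We have not determined the optimal delay as a function of the ratio between the largest and smallest weights. The overhead of implementing GFQ by carrier sensing also remains open.
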